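# Stochastic Zeroth-order Posterior Sampling under Arbitrary Log-concave Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known bounds on the number of likelihood evaluations needed to sample a posterior grow polynomially with the dimension or with the sharpness of the likelihood. We show that neither dependence is necessary, for any log-concave prior on $\mathbb R^d$. Let the negative log-likelihood be convex and accessible only through noisy values of variance $\sigma^2$. Suppose that the posterior is within Kullback–Leibler divergence $D$ of the prior, and that the curvature is bounded by an unknown matrix $A$ with $\log\det(I+\Sigma A)\le D$, where $\Sigma$ is the prior covariance. Then $(1+\sigma^2)\,\mathrm{poly}(D,\log d,1/\epsilon)$ evaluations give a sample with total variation error $\epsilon$. The result covers Laplace priors, order constraints and uniform priors on arbitrary convex bodies, and it does not require identifying the variables that the data inform. The proof rests on a dichotomy. Either the evidence is stable under small shifts, and the posterior can be sampled scale by scale, or the posterior is pressed against a wall of the prior. A log-concave measure has few enough walls that the relevant one can be learned.

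## 1 Introduction

Guarantees for sampling from function values come in two kinds. The first kind treats the whole density as a black box and pays a polynomial in the dimension. The second uses moves that preserve the prior. It avoids the dimension, but pays a polynomial in the Lipschitz or smoothness constant of the log-likelihood, and hence in the sample size.

We consider a posterior
$$\pi(dx)\propto e^{-f(x)}\mu(dx),\qquad x\in\mathbb R^d, \tag{1}$$
where the prior $\mu$ is known and $f$ is available only through noisy evaluations. We ask whether the cost can depend only on how much the data say about $x$. Three features of Bayesian practice motivate the question.

- **The likelihood is the expensive part.** Evaluating $f$ may require a simulation or a pass over a data set, whereas the prior is an explicit formula.
- **Data inform few directions, but sharply.** Roy, Shen, Balasubramanian and Ghadimi [1] exploit this by variable selection. They assume that $f$ depends on a few fixed coordinates, each with a known minimal signal strength, and they ask about less rigid notions of sparsity. In general the informed directions are not coordinates, and locating even one of them takes order $d$ evaluations.
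- **Priors are often not Gaussian.** Sparsity, positivity and shape constraints give priors with kinks and hard boundaries. Black-box sampling on restricted domains is also left open in [1].

### 1.1 Preliminaries

For a positive semidefinite matrix $A$, write $|z|_A^2=z^\top Az$.

**Assumption 1.1.** For a known $D\ge1$:

- **A1:** $\mu$ has a log-concave density, with covariance $\Sigma$. The function $f:\mathbb R^d\to\mathbb R$ is convex, and $\int e^{-f}d\mu<\infty$.
- **A2:** There is an unknown $A\succeq0$ with $\log\det(I+\Sigma A)\le D$ such that $f(x+z)+f(x-z)-2f(x)\le D+|z|_A^2$ for all $x,z$.
- **A3:** $\mathrm{KL}(\pi\|\mu)\le D$.

The inequality in A2 holds if $\nabla^2f\preceq A$, and also if $|f(x)-f(y)|\le|x-y|_A$. So $f$ need not be smooth. Each informed direction contributes only the logarithm of its signal-to-noise ratio to the determinant term.

The *oracle complexity* of a sampler is its number of evaluations of $f$. Computations that involve only $\mu$ are not counted.

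**Bounds polynomial in the dimension.** For smooth strongly log-concave targets with one-point noise, [1] obtains $\tilde O(d^2/\epsilon^4)$ evaluations in Wasserstein distance. Chen, Chewi, Daskalakis and Rakhlin [2] obtain $\tilde O(\kappa d(1+\sigma^2))$ for condition number $\kappa$ and sub-Gaussian noise. With exact values, rounding removes the condition number at a cost of $\tilde O(d^{3.5})$ [3], recently improved to $\tilde O(d^3)$ [4].

**Bounds polynomial in the sharpness.** The closest result to ours is due to Gopi, Lee and Liu [5]. They use $\tilde O(L^2)$ values for a convex $L$-Lipschitz $f$ and a 1-strongly log-concave prior. For a Gaussian prior and a Lipschitz $f$ that need not be convex, see [6].

**Methods for inverse problems.** There are dimension-robust chains for non-Gaussian priors [7, 8], and methods that learn an informed subspace, with gradients [9, 10] or without [11, 12]. Non-Gaussian priors are often handled by a nonlinear map to a Gaussian. Such a map can destroy convexity and, as [12] notes, low-dimensional structure.

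For general log-concave priors, we know of no earlier bound that is polylogarithmic in both the dimension and the sharpness, even with exact values.

### 1.2 The Zeroth-order Methodology

**Assumption 1.2.** Each query at $x$ returns a fresh random variable with mean $f(x)$ and variance at most $\sigma^2$.

This is one-point feedback, and the noise law may depend on $x$. A median of means estimates $f(x)$ within $\eta$, with probability $1-\delta$, from $O((1+\sigma^2/\eta^2)\log(1/\delta))$ calls. We use the oracle only through such estimates. Our subroutines therefore apply equally to a truncation $(f-c)_+$.

Throughout, $C$ denotes absolute constants, and $C_0$ is a sufficiently large one. Truncation will reduce (1) to the following form.

**Definition 1.1.** Let $n\ge C_0\log(2d)$ be an integer. A log-concave probability density $\nu$ and a convex function $f$ form an *$n$-regular pair* if, for some $x_0$ and $A\succeq0$,
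$$0\le f(x)\le n+|x-x_0|_A^2\quad\text{for all }x,\qquad \nu(E)\ge e^{-n},\quad\text{where } E=\{x:|x-x_0|_A^2\le n\}.$$

The algorithms know $\nu$ and $n$, but not $x_0$ or $A$. The definition is affine invariant, so we take $\nu$ isotropic, meaning centered with identity covariance.

Let $S$ be the span of the eigenvectors of $A$ with eigenvalue above 1, and let $P$ be the orthogonal projection onto $S$. Put
$$|z|_*^2=|Pz|^2+|(I-P)z|_A^2 .$$
Then $|z|_*\le\min(|z|,|z|_A)$.

We smooth the *likelihood*, not its logarithm, along a few random directions. Let $k=n^5$, let $G$ be a $d\times k$ matrix with independent $N(0,1/k)$ entries, and define
$$F_\ell(x)=-\log\mathbf E_{U\sim N(0,I_k)}\,e^{-f(x+\ell GU)},\qquad \pi_\ell\propto e^{-F_\ell}\nu . \tag{2}$$
Each $F_\ell$ is convex and nonnegative. When discussing a regular pair, we write $\pi=\pi_0$ for its posterior.

**Lemma 1.1.** *Let $(\nu,f)$ be $n$-regular, with $\nu$ isotropic, and let $X\sim\nu$.*

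*(a) We have $|z|_A^2\le e^{3n}|z|_*^2$ and $\mathbf E|X-x_0|_*^2\le n^4$. The trace of the form $|\cdot|_*^2$, and hence $\dim S$, is at most $n^4$. For $t\ge1$, $\ \nu(|X-x_0|_*>n^2t)\le e^{-t}$.*

*(b) With probability at least $1-e^{-n}$, the matrix $G$ is good in the following sense. First, $|Gu|_*\le2|u|$ for all $u$. Second, for every $\xi\in\mathbb R^d$ there is $v$ with $|v|\le2|\xi|_*$ and $|\xi-Gv|_A\le5|\xi|_*$.*

*(c) For good $G$, all $\ell\in(0,1]$ and all $x,x'$,*
$$F_\ell(x)\le f(x')+n^7+C|x'-x_0|_*^2+C\ell^{-2}|x-x'|_*^2 . \tag{3}$$

Part (b) is the range-finding property of Gaussian sketches [13]. Part (c) says that smoothing replaces a curvature as large as $e^{3n}$ by $\ell^{-2}$. The next lemma says that $F_\ell$ is affordable at every scale.

**Lemma 1.2.** *For good $G$ and $\ell\in[0,1]$, the value $F_\ell(x)$ can be estimated within $\delta$, with probability $1-\delta$, from $(1+\sigma^2)\,\mathrm{poly}(n,1/\delta,\log(2+|x|))$ oracle calls.*

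### 1.3 Our Contributions

1. In Section 2 we state the main result: $(1+\sigma^2)\,\mathrm{poly}(D,\log d,1/\epsilon)$ evaluations suffice for every log-concave prior. Polynomial dependence on $D$ and $1/\epsilon$ is necessary, and log-concavity of the prior cannot be dropped.
2. In Section 3 we give a multiscale sampler for pairs whose evidence is stable under small shifts of the likelihood.
3. In Section 4 we reduce every regular pair to that case. The reduction selects *directions* from a list determined by the prior, and it needs no minimal signal strength.

Proofs are given in the supplementary material.

## 2 Oracle Complexity Results under Log-concave Priors

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Under Assumptions 1.1 and 1.2, for every $\epsilon\in(0,1/2)$, an algorithm that is given $\mu,D,\sigma,\epsilon$ returns a point whose law is within total variation distance $\epsilon$ of $\pi$, using at most*
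$$(1+\sigma^2)\,\big(D+\log d+1/\epsilon\big)^C$$
*oracle calls.*

**Remark 1 (Inverse problems).** Let $y=Wx+N(0,I)$, with $x$ drawn from any log-concave $\mu$, and take $A=W^\top W$. The expected value of $\mathrm{KL}(\pi\|\mu)$ is the mutual information, which is at most $\frac12\log\det(I+\Sigma A)$. So for all but a $\delta$ fraction of data sets, one may take $D=1+\delta^{-1}\log\det(I+\Sigma A)$. If $W$ has rank $s$ and the largest signal-to-noise ratio is $L$, the log-determinant is at most $s\log(1+L)$. Full-rank operators with a decaying spectrum are covered as well.

**Remark 2 (Sparsity).** Suppose that $f$ depends on $s$ unknown coordinates, as in [1], has an $L$-Lipschitz gradient, and has a minimizer $x^*$. For the prior $\mu\propto e^{-\|x\|_1}$,
$$\mathrm{KL}(\pi\|\mu)\le-\log\int e^{f(x^*)-f}d\mu\le\|x^*\|_1+O(s\log(2+L)).$$
The cost is therefore polynomial in $s$, $\|x^*\|_1$, $\log L$, $\log d$ and $1/\epsilon$.

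**Proposition 2.2.** *In the worst case:*

*(a) $\Omega(D)$ calls are necessary, even with $\sigma=0$ and $\epsilon=1/10$.*

*(b) $\Omega(1/\epsilon)$ calls are necessary, even with $d=\sigma=1$ and $D=O(1)$.*

*(c) If $\mu$ may be uniform on a sphere, and all other assumptions are kept, then $e^{\Omega(D)}$ calls are necessary with $\sigma=0$, $\epsilon=1/10$ and $d=O(D)$.*

By (c), good isoperimetry of the prior is not a substitute for log-concavity. Part (b) adapts the rare-noise construction of [2].

## 3 Oracle Complexity Results for Weak and Flat Likelihoods

### 3.1 Weak Likelihoods

Our basic subroutine is the proximal sampler [14], implemented by rejection from the prior. The following statement is a variant of the result of [5].

**Theorem 3.1.** *Let $\omega$ be a known log-concave probability density on $\mathbb R^d$, and let $M\ge C_0\log(2d)$ be an integer. Let $F$ be convex, with $0\le F\le q$ for an unknown quadratic polynomial $q$ satisfying $\int q\,d\omega\le M$. Then one can sample the law proportional to $e^{-F}\omega$, with total variation error $C/M$, from at most $2M^{24}$ values of $F$, each accurate to $M^{-25}$.*

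The error can be reduced by enlarging $M$. By (3) with $x'=x_0$, this samples $\pi_\ell$ at a cost polynomial in $n$ and $1/\ell$. It remains to reach exponentially small $\ell$.

### 3.2 Flat Likelihoods

For a regular pair with $\nu$ isotropic, define the convex, nonnegative function
$$\Phi(v)=-\log\int e^{-f(x+v)}\nu(dx).$$
Call the pair *$J$-flat* if $\Phi(v)\le J$ whenever $|v|_*\le1/J$. For a flat pair, smoothing at scale $\ell$ is invisible at a polynomially coarser scale. Write $\gamma_\tau=N(0,\tau^2I_d)$.

**Lemma 3.2.** *Let the pair be $n$-regular and $J$-flat, with $J\ge n^{10}$, and let $G$ be good. For $0\le\ell\le J^{-4}$ and $\tau>0$,*
$$\|\pi_\ell*\gamma_\tau-\pi*\gamma_\tau\|_{\rm TV}\le2J^2\sqrt\ell+J^4\ell/\tau+e^{-J}.$$

Put $N=6n$. For $0\le j\le N$, set $\ell_j=2^{-j}J^{-10}$ and $\tau_j=J^7\ell_j$, and set $\ell_{N+1}=0$. The sampler draws $X_0\sim\pi_{\ell_0}$ and then, for $j=0,\dots,N$,
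$$Y_j\sim N(X_j,\tau_j^2I),\qquad X_{j+1}\sim\text{the law}\ \propto\ \exp\Big(-F_{\ell_{j+1}}(x)-\frac{|x-Y_j|^2}{2\tau_j^2}\Big)\nu(dx). \tag{4}$$
The Gaussian factor localizes the prior, as in stochastic localization [15]. Relative to the localized prior, the smoothed likelihood is weak, so Theorem 3.1 implements each step.

**Theorem 3.3.** *For an $n$-regular, $J$-flat pair with $J\ge n^{10}$, the scheme (4) samples $\pi$ with total variation error $1/n$, using $(1+\sigma^2)J^C$ oracle calls.*

## 4 Direction Selection for High-dimensional Black-box Sampling

Flatness can fail, and smoothing can then move the posterior a long way. For example, let the prior be supported on $\{x_1\ge e^{x_2}\}$, and let the likelihood force $x_1\le e^{-t}$. Then $x_2\le-t$ under the posterior. After smoothing at scale $\ell\gg e^{-t}$, only $x_2\lesssim\log\ell$ remains.

We remove such situations by cutting the prior. Set
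$$\alpha=n^{-17},\qquad K=n^{C_1},\qquad\rho=\alpha/K,$$
where $C_1\ge34$ is a large absolute integer. A *wall* of an isotropic $\nu$ is a unit vector $a$ with
$$\nu(\langle a,X\rangle>2n)\le e^{-K}.$$
A Gaussian has no walls. For a cube, all sufficiently sparse unit vectors are walls. The Gaussian comparison theorem of Bizeul and Klartag [16] implies that walls are always scarce.

**Lemma 4.1.** *Every $\alpha$-separated set of walls of an isotropic log-concave measure has at most $e^{K/2}$ elements.*

**Lemma 4.2.** *There is an absolute constant $C_2\ge10$ such that, for every $n$-regular pair and every good $G$, at least one of the following holds:*

*(i) the pair is $n^{C_2}$-flat;*

*(ii) for some wall $a$, the standard deviation of $\langle a,X\rangle$ under $\pi_\rho$ is at most $6\alpha$.*

Alternative (ii) can be detected from samples of $\pi_\rho$, which Theorem 3.1 provides. This gives the following procedure, in the spirit of cutting-plane methods driven by sampling [17].

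1. Put $\nu$ in isotropic position and draw $G$. Let $\mathcal N$ be a maximal $\alpha$-separated set of walls of $\nu$.
2. Draw independent samples $X_1,\dots,X_{2K}$ from $\pi_\rho$.
3. If some $a\in\mathcal N$ has $\max_{i,j}\langle a,X_i-X_j\rangle\le n^{-8}$, condition $\nu$ on the slab $\{x:|\langle a,x-X_1\rangle|\le1/6\}$ and return to step 1. Otherwise stop.

**Theorem 4.3.** *Start from an $n$-regular pair. With probability at least $1-1/n$, the procedure stops after at most $n$ cuts and $(1+\sigma^2)n^C$ oracle calls. On this event, the final pair is $n$-regular and $n^{C_2}$-flat, and its posterior is within total variation distance $e^{-n}$ of the original posterior.*

Together, Theorems 3.3 and 4.3 sample every $n$-regular pair with error $3/n$.

## 5 Discussion

Theorem 2.1 concerns oracle complexity only. The search over $\mathcal N$ is exhaustive, so we do not claim polynomial running time. The exponent $C$ is large, and we have not optimized it. The algorithm also needs an upper bound on $D$.

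Three questions remain open: whether the relevant wall can be found in polynomial time, whether the dependence on $\log d$ is necessary, and whether exact evaluations allow polylogarithmic dependence on $1/\epsilon$.

# Supplementary Material

## A Notations and Known Results

We write $\nu(h)=\int h\,d\nu$, and $C_P$ for a Poincaré constant. The parameters $n$ and $M$ exceed any prescribed absolute constant, because $C_0$ is large. Every subroutine is stopped if it exceeds its stated budget.

Besides standard Gaussian estimates and the Prékopa and Brascamp–Lieb inequalities, we use the following results.

**(K1)** [18] A real log-concave variable with standard deviation $s$ has density at most $1/s$. A log-concave vector satisfies $\Pr(|X|>t(\mathbf E|X|^2)^{1/2})\le e^{1-t}$. This applies to affine images, and hence to Hilbert seminorms.

**(K2)** [19] A log-concave $\nu$ on $\mathbb R^d$ has $C_P\le C\log(2d)\|\mathrm{Cov}\,\nu\|$. A Poincaré inequality implies exponential concentration. Thus, for isotropic $\nu$, we have $C_P\le n$, and every 1-Lipschitz $h$ satisfies $\nu(|h-\nu(h)|>t\sqrt n)\le e^{-t}$ for $t\ge1$.

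**(K3)** [16] Let $X$ be isotropic and log-concave in $\mathbb R^d$, and let $Z$ be standard Gaussian. For every gauge $h$ (nonnegative, convex and positively homogeneous), $\mathbf Eh(Z)\le C\log^C(3d)\,\mathbf Eh(X)$.

**(K4)** [20, 21] One step of the proximal sampler adds $N(0,\eta I)$ noise and then resamples from the target conditioned on the noisy point. It divides the $\chi^2$ divergence from the target by at least $1+\eta/C_P$.

**(K5)** For log-concave $\nu$, the functional $\mathrm{KL}(\cdot\|\nu)$ is convex along $W_2$ geodesics (McCann's displacement convexity; see [22]). Also, $W_2^2(\nu',\nu)\le2C_P(\nu)\chi^2(\nu'\|\nu)$ [23].

**(K6)** [24] Let $g$ be convex on a ball in $\mathbb R^k$, with values in $[0,H]$, and let $\sup|\hat g-g|\le\eta/k$. Then $\mathrm{poly}(k,\log(H/\eta))$ values of $\hat g$ suffice to find a point with expected suboptimality $O(\eta)$.

To use (K6) with noise, round each query to a fine grid and estimate each grid value when it is first needed. Use a confidence level that permits a union bound over the grid. If the radius and the Lipschitz constant are at most $H$, repetition then gives an $\eta$-minimizer with probability $1-\delta$, at cost $(1+\sigma^2)\mathrm{poly}(k,\log H,1/\eta,\log(1/\delta))$.

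The proof of Theorem 3.1 uses only these facts. The proof of Theorem 2.1 uses Theorems 3.3 and 4.3.

## B Proofs for Section 1

### B.1 Proof of Lemma 1.1

**(a)** Let $\lambda$ be the top eigenvalue of $A$. The set $E$ lies in a slab of width $2\sqrt{n/\lambda}$. By (K1), $\lambda\le4ne^{2n}\le e^{3n}$.

The function $h(x)=|x-x_0|_*$ is 1-Lipschitz, and it is at most $\sqrt n$ on $E$. Since $\nu(E)\ge e^{-n}$, (K2) gives $\nu(h)\le2n^{3/2}$. The tail bound follows, and so does $\nu(h^2)\le4n^3+n\le n^4$. Finally, $\nu(h^2)$ equals the trace of the form plus $|x_0|_*^2$.

**(b)** The form $|\cdot|_*^2$ has operator norm at most 1 and trace at most $n^4=k/n$. Standard Gaussian singular value bounds give two facts with probability at least $1-e^{-n}$. We have $|Gu|_*\le2|u|$ for all $u$, and the map $PG:\mathbb R^k\to S$ has a right inverse of norm at most 2.

Choose $v$ with $PGv=P\xi$ and $|v|\le2|P\xi|$. Then $\xi-Gv\in S^\perp$, so $|\xi-Gv|_A=|\xi-Gv|_*\le5|\xi|_*$.

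**(c)** Apply (b) to $\xi=x_0-x'-(x-x')/\ell$. If $|w|\le e^{-2n}$, then $|Gw|_A\le1$. Moreover,
$$x+\ell G(v+w)=(1-\ell)x'+\ell\,(x_0+Gv-\xi+Gw).$$
By convexity, $f$ is at most $f(x')+n+(5|\xi|_*+1)^2$ at these points. The ball of radius $e^{-2n}$ about $v$ has standard Gaussian measure at least $e^{-|v|^2/2-3nk}$. Restricting the expectation in (2) to this ball gives (3). ∎

We record some consequences. Let
$$B=\{x:f(x)\le5n,\ |x-x_0|_*\le5n^3\}\supset E.$$
Since $f\le2n$ on $E$, we have $\nu(e^{-f})\ge e^{-3n}$. Using (a), and (3) with $x'=x$, we obtain
$$\pi\le e^{3n}\nu,\qquad\pi(B^c)\le2e^{-2n},\qquad F_\ell\le2n^7\text{ on }B,\qquad\nu(e^{-F_\ell})\ge e^{-3n^7}. \tag{5}$$

### B.2 Proof of Lemma 1.2

Let $g(u)=f(x+\ell Gu)+|u|^2/2$, with minimum value $g^*$. By Lemma 1.1,
$$|u|^2/2\le g(u)\le H(1+|u|^2),\qquad H=e^{4n}(1+|x|^2).$$
We must estimate $\int e^{-g}$ to relative accuracy $O(\delta)$. Here "poly" means polynomial in $k$, $\log H$ and $1/\delta$. In each minimization below, the radius, range and Lipschitz constant are at most $e^{\rm poly}$, so (K6) applies at polynomial cost.

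**Rounding.** We use the exchange argument for barycentric spanners [25]. Near an approximate minimizer, take a regular simplex of diameter $H^{-C}$ inside $\{g\le g^*+3\}$. Let $\lambda_0,\dots,\lambda_k$ be its barycentric coordinates.

For each $i$ and each sign, approximately minimize $g+(6\mp\lambda_i)_+$. This either shows that the minimum exceeds $g^*+1$, or finds a point with value at most $g^*+3$. Such a point has $g\le g^*+3$ and $|\lambda_i|\ge3$. Substituting it for vertex $i$ at least triples the volume.

The level set has radius at most $H^C$, so there are $O(k\log H)$ substitutions. At the end, $\{g\le g^*+1\}\subset\{\max_i|\lambda_i|\le6\}$.

Change coordinates so that the simplex is regular, centered at 0, and has inradius 1. Then $g\le g^*+3$ on the unit ball. Also, $\{g\le g^*+1\}$ lies in the ball of radius $R=6k(k+1)$. Convexity gives
$$g(u)-g^*\ge(|u|-R)/(2R).$$
Hence a centered ball $\mathcal B$ of polynomial radius carries all but a $\delta$ fraction of $\int e^{-g}$.

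**Lipschitz envelope.** Let $\tilde g(u)=\min_w\{g(w)+L|u-w|\}$. This function is convex and $L$-Lipschitz, and $g^*\le\tilde g\le g$. On $\mathcal B$ it can be evaluated by (K6), because the minimizing $w$ satisfies $|u-w|\le|u|+3/L$.

Put $t=\delta/k$. If $\tilde g(u)\le g^*+Lt$, then $|u-w|\le t$. So $(1-t)u=(1-t)w+tz$ for some $z$ in the unit ball, and therefore $g((1-t)u)\le\tilde g(u)+3t$. It follows that
$$(1-\delta)\int e^{-g}\le\int_{\mathcal B}e^{-\tilde g}\le e^{3t}(1-t)^{-k}\int e^{-g}+\mathrm{vol}(\mathcal B)\,e^{-g^*-Lt}.$$
For a polynomial $L$, the right side is $(1+O(\delta))\int e^{-g}$.

**Integration.** Let $\omega$ be uniform on $\mathcal B$, and let $\omega_\beta\propto e^{-\beta\tilde g}\omega$. Then
$$-\log\omega(e^{-\tilde g})=\int_0^1\omega_\beta(\tilde g)\,d\beta .$$
Since $0\le\beta(\tilde g-g^*)\le3+L(1+|u|^2)$, Theorem 3.1 samples $\omega_\beta$ at polynomial cost. Its algorithm uses only differences of values, so $g^*$ need not be known.

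The oscillation of $\tilde g$ on $\mathcal B$ is polynomial. By Hoeffding's inequality, polynomially many independent draws, with $\beta$ uniform on $[0,1]$, estimate the integral within $\delta$. ∎

## C Proofs for Section 2

### C.1 Proof of Theorem 2.1

Take $\mu$ isotropic. The algorithm below is unaffected by adding a constant to $f$, so for the analysis assume $\mu(e^{-f})=1$. Then $\pi(f_+)\le1$ and $\pi(-f)=\mathrm{KL}(\pi\|\mu)\le D$. By Markov's inequality,
$$\pi(|f|)\le3D,\qquad\mu(|f|\le6D)\ge\tfrac12e^{-6D}\ge e^{-7D},\qquad\mu(f\le c)\le e^{c}. \tag{6}$$

**Step 1: truncations are regular.** Define $S$ and $|\cdot|_*$ from the matrix $A$ of A2. The determinant bound shows that $\|A\|\le e^D$, and that the trace of $|\cdot|_*^2$ is at most $2D$. By (6) and (K1), the set
$$\{x:|f(x)|\le6D,\ |x|_*\le13D^{3/2}\}$$
has prior mass at least $e^{-8D}$.

Partition its projection onto $S$ into $e^{CD^2}$ cells of diameter at most $e^{-D/2}$. This yields a subset $\Omega$ with $\mu(\Omega)\ge e^{-CD^2}$ and $|x-x'|_A^2\le CD^3$ for all $x,x'\in\Omega$.

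Fix $x_0\in\Omega$ and a subgradient $g$ of $f$ at $x_0$. By convexity and A2,
$$0\le f(x)-f(x_0)-\langle g,x-x_0\rangle\le D+|x-x_0|_A^2 .$$
Thus $|\langle g,x-x_0\rangle|\le CD^3$ on $\Omega$. With $A'=A+gg^\top$, we obtain
$$f(x)\le8D+|x-x_0|_{A'}^2\ \text{ for all }x,\qquad\Omega\subset\{|x-x_0|_{A'}^2\le CD^6\}.$$
Therefore $(\mu,(f-c)_+)$ is $n$-regular whenever $n\ge CD^6+(-c)_++C_0\log(2d)$.

Theorems 3.3 and 4.3 then sample $\pi^{(c)}\propto e^{-(f-c)_+}\mu$ with error $3/n$. For $c<0$,
$$\|\pi^{(c)}-\pi\|_{\rm TV}\le\pi(f<c)\le3D/|c|. \tag{7}$$

**Step 2: finding the level.** The normalization of $f$ is unknown, so we search for $c$ as in nested sampling [26]. Let $\hat f$ denote an estimate within 1.

Start with $c_1=\hat f(X_0)$, where $X_0\sim\mu$. Given $c_i$, draw $X_i\sim\pi^{(c_i)}$ and set $c_{i+1}=\min(c_i,\hat f(X_i))$. Stop at $T=\lceil C(D+\log(1/\epsilon))\rceil$. We first analyze exact draws.

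The function $p(c)=\mu(f\le c)$ is log-concave, and $p(6D)\ge e^{-7D}$. So for $c\ge100D$ and $s\ge0$, we have $p(c+s)\le e^{s/13}p(c)$. Consequently,
$$\mu(e^{-(f-c)_+})=\int_0^\infty e^{-s}p(c+s)\,ds\le\tfrac{13}{12}p(c).$$

Suppose $c_i>101D$. Let $c'$ be the smallest level at least $100D$ with $p(c')\ge p(c_i)/4$. With conditional probability at least $1/5$, we have $f(X_i)\le c'$. In that case, either $c_{i+1}\le101D$ or $p(c_{i+1})\le p(c_i)/e$. Above level $101D$, the second outcome can occur at most $7D$ times. Hence $c_T\le101D$ with probability at least $1-\epsilon$.

The search does not overshoot. By (6), $\mu(e^{-(f-c)_+})\ge e^{-13D+\min(c,0)}$, and so
$$\pi^{(c)}\big(f<\min(c,0)-t\big)\le e^{13D-t}.$$
The same bound holds for the initial draw, with $c=\infty$. Take $t=13D+\log(T/\epsilon)$. Then $c_T\ge-T(t+1)$ with probability at least $1-\epsilon$.

**Step 3: conclusion.** Output a sample of $\pi^{(c)}$ for $c=c_T-101D-3D/\epsilon$. On the two events above, (7) is at most $\epsilon$.

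All levels used are at least $-\mathrm{poly}(D,1/\epsilon)$. So a single $n=\mathrm{poly}(D,\log d,1/\epsilon)$ with $n\ge T/\epsilon$ serves for every call. Approximate draws and failed estimates add $O(\epsilon)$ to the error. Rescaling $\epsilon$ completes the proof. ∎

### C.2 Proof of Proposition 2.2

**(a)** Take $\mu=N(0,I_d)$ and $f(x)=-\langle b,x\rangle$, with $b\sim N(0,I_d)$. With probability $1-o(1)$, Assumption 1.1 holds with $D=d$. The cosine of the angle between $b$ and a posterior sample is $2^{-1/2}+o(1)$.

After $d/100$ adaptive queries, the projection of $b$ onto their span has norm at most $(0.1+o(1))\sqrt d$. Given the transcript, the remainder is standard Gaussian on the orthogonal complement. So the cosine for any output is at most $0.1+o(1)$, with probability $1-o(1)$.

**(b)** Let $\mu$ be uniform on $[-1,1]$. Take $f_0(x)=x^2$ and $f_1(x)=x^2+\delta\sin x$. Their posteriors are at distance at least $c\delta$, for an absolute $c>0$.

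Use the exact oracle for $f_0$. For $f_1$, return $f_0(x)+\delta^{-1}\zeta\sin x$, with $\zeta\sim\mathrm{Bernoulli}(\delta^2)$. This oracle is unbiased and has variance at most 1. After $N$ calls, the two output laws differ by at most $N\delta^2$. Taking $\delta=4\epsilon/c$ forces $N=\Omega(1/\epsilon)$.

**(c)** Let $\mu$ be uniform on the unit sphere of $\mathbb R^d$, and let $\theta\sim\mu$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 below $1/16$ and 0 above $1/4$. Take
$$f(x)=C''d\,|x|^2-C'd\,\chi(|x-\theta|^2).$$
For large $C'$, the posterior gives mass $1-o(1)$ to $\{|x-\theta|\le1/2\}$, and $\mathrm{KL}(\pi\|\mu)\le C'd$. For large $C''$, we have $0\preceq\nabla^2f\preceq O(d)I$. Since $\Sigma=I/d$, we may take $D=O(d)$.

A query at distance more than $1/2$ from $\theta$ returns $C''d|x|^2$. A fixed point lies within $1/2$ of $\theta$ with probability $e^{-\Omega(d)}$. Run the algorithm on $C''d|x|^2$ and take a union bound over its queries and its output. This shows that $e^{\Omega(d)}$ queries are needed. ∎

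## D Proofs for Section 3

### D.1 Proof of Theorem 3.1

Take $\omega$ isotropic, and let $\varpi\propto e^{-F}\omega$. A nonnegative quadratic has the form $c+|x-x_1|_Q^2$ with $c\ge0$. Its $\omega$-mean is $c+|x_1|_Q^2+\mathrm{tr}\,Q$. Thus
$$0\le F(x)\le2M+2|x|_Q^2,\qquad\mathrm{tr}\,Q\le M.$$
By convexity, $F$ is $20M^3$-Lipschitz for $|\cdot|_Q$ on $\{|x|_Q\le2M^3\}$.

**The ideal chain.** Start from $\omega$. Since $\omega(F>M^2)\le1/M$, we may condition the start on $\{F\le M^2\}$, at a cost of $1/M$ in total variation. The initial law is then at most $2e^{M^2}\varpi$. Also, $\varpi\le2e^{M^2}\omega$.

By (K1), $\mathrm{Cov}\,\varpi\preceq CM^4I$. By (K2), $C_P(\varpi)\le M^6$. Run $M^{23}$ proximal steps with $\eta=M^{-14}$. By (K4), the final error is at most $e^{-M}$.

**Implementing a step.** Given $x$, draw $y\sim N(x,\eta I)$. Let $\omega_y\propto e^{-|\cdot-y|^2/2\eta}\omega$. The ideal next point is $x^+\sim\varpi_y\propto e^{-F}\omega_y$.

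Propose $x'\sim\omega_y$, and accept it with probability $\min(1,e^{F(x)-F(x')-1})$. Make at most $M$ proposals. With unlimited proposals, the accepted point has law proportional to $\min(e^{-F},e^{1-F(x)})\,\omega_y$. This law is within $\varpi_y(F<F(x)-1)$ of $\varpi_y$.

Along the ideal chain, the law of $x$ is at most $2e^{M^2}\varpi\le4e^{2M^2}\omega$. If $x\sim\varpi$, then $x^+-y\sim N(0,\eta I)$. If $x\sim\omega$, the same holds for each $x'-y$.

By (K1), except with probability $e^{-M^2}$, we therefore have $|x|_Q\le M^3$, and the points $x$, $x^+$ and all proposals lie within $Q$-distance $\sqrt\eta M^3$ of $y$. On this event, their values of $F$ differ by at most $40/M\le1$. So each step has error at most $2e^{-M^2}+(1-e^{-2})^M$.

Errors of size $M^{-25}$ in the values change each acceptance probability by $O(M^{-25})$. Summing over all steps and proposals proves the theorem. ∎

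The same tail bound shows that, with overwhelming probability, all queried points have norm at most $M^3\sqrt d$ in the isotropic coordinates of $\omega$. This controls the factor $\log(2+|x|)$ whenever Lemma 1.2 supplies the values.

### D.2 Proof of Lemma 3.2

We first show that every probability measure $\varrho\le e^J\nu$ satisfies
$$W_2(\varrho,\nu)\le C\sqrt n\,J. \tag{8}$$

For bounded continuous $h$, let $Q_th(x)=\inf_y\{h(y)+|x-y|^2/2t\}$. Let $m$ be a $\nu$-median of $\psi=Q_{1/2}h$, and let $\nu'$ be $\nu$ conditioned on $\{\psi\ge m\}$. By (K5) and (K2),
$$m-\nu(h)\le\nu'(\psi)-\nu(h)\le W_2^2(\nu',\nu)\le2n.$$
Also, $Q_1h=Q_{1/2}\psi\le m+\mathrm{dist}(\cdot,\{\psi\le m\})^2$. This distance is 1-Lipschitz and vanishes on a set of $\nu$-measure at least $1/2$. By (K2), its square has $\varrho$-mean at most $CnJ^2$. Hence $\varrho(Q_1h)-\nu(h)\le CnJ^2$, and Kantorovich duality gives (8).

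Now let $\ell>0$, and write $\pi^v\propto e^{-f(\cdot+v)}\nu$. The measure $\pi_\ell$ is a mixture of the measures $\pi^{\ell Gu}$. The mixing density, relative to the standard Gaussian, is proportional to $e^{-\Phi(\ell Gu)}$. By (5), the set $\{|u|>J\}$ has weight at most $e^{3n^7-J^2/8}\le e^{-J}$. It therefore suffices to treat a single $v=\ell Gu$ with $|u|\le J$.

Put $\lambda=2J^2\ell\le1$. Then $|v/\lambda|_*\le1/J$, so $\Phi(\pm v/\lambda)\le J$. Convexity and $\Phi\ge0$ give $\Phi(-v)\le\Phi(0)+\lambda J$. Consequently,
$$\Phi(v)\ge2\Phi(0)-\Phi(-v)\ge\Phi(0)-\lambda J. \tag{9}$$

Let $(X,X')$ be a $W_2$-optimal coupling of $\pi$ and $\pi^{v/\lambda}$. Let $\varrho$ be the law of $(1-\lambda)X+\lambda X'$. Convexity of $f$ gives
$$f\big((1-\lambda)X+\lambda X'+v\big)\le(1-\lambda)f(X)+\lambda f(X'+v/\lambda).$$
Adding the displacement convexity inequality (K5), we get
$$\mathrm{KL}(\varrho\|\pi^v)+\Phi(v)=\varrho(f(\cdot+v))+\mathrm{KL}(\varrho\|\nu)\le(1-\lambda)\Phi(0)+\lambda\Phi(v/\lambda).$$
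By (9), $\mathrm{KL}(\varrho\|\pi^v)\le2\lambda J$. Pinsker's inequality gives $\|\varrho-\pi^v\|_{\rm TV}\le2J^2\sqrt\ell$.

Both $\pi$ and $\pi^{v/\lambda}$ are at most $e^J\nu$. By (8),
$$W_2(\varrho,\pi)\le\lambda W_2(\pi,\pi^{v/\lambda})\le J^4\ell .$$
Finally, $\|\varrho*\gamma_\tau-\pi*\gamma_\tau\|_{\rm TV}\le W_2(\varrho,\pi)/\tau$. Adding the three errors proves the lemma. ∎

### D.3 Proof of Theorem 3.3

Assume that $G$ is good.

**Accuracy of the ideal scheme.** By Lemma 3.2, both $\pi_{\ell_j}*\gamma_{\tau_j}$ and $\pi_{\ell_{j+1}}*\gamma_{\tau_j}$ are within $4J^{-3}$ of $\pi*\gamma_{\tau_j}$. The second half of (4) maps $\pi_{\ell_{j+1}}*\gamma_{\tau_j}$ exactly to $\pi_{\ell_{j+1}}$.

By induction, $X_j$ is within $CnJ^{-3}$ of $\pi_{\ell_j}$ in law, and $Y_j$ is within $CnJ^{-3}$ of $\pi*\gamma_{\tau_j}$. In particular, $X_{N+1}$ is within $CnJ^{-3}$ of $\pi$.

**Cost.** For $X_0$, inequality (3) with $x'=x_0$ gives a quadratic majorant with $\nu$-mean at most $J^C$.

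For step $j$, put $\tau=\tau_j$. At a cost of $CnJ^{-3}$ in probability, we may assume that $Y_j=X+\tau Z$, with $X\sim\pi$ and $Z$ standard Gaussian. The localized prior $\omega\propto e^{-|\cdot-Y_j|^2/2\tau^2}\nu$ has covariance at most $\tau^2I$. Let $m$ be its mean.

If $X$ had law $\nu$, its conditional law given $Y_j$ would be $\omega$. We transfer this to $X\sim\pi$ using $\pi\le e^{3n}\nu$. By (K1), (5) and Markov's inequality, except with probability $Ce^{-2n}$,
$$X\in B,\qquad|X-m|_*\le5n^3\tau,\qquad|m|\le e^{3n}.$$
On this event, $\int|x-X|_*^2\,\omega(dx)\le Cn^6\tau^2$.

For $j<N$, apply (3) with $x'=X$. It gives a quadratic majorant of $F_{\ell_{j+1}}$ with $\omega$-mean at most
$$2n^7+Cn^6(\tau_j/\ell_{j+1})^2\le J^{15}.$$

For $j=N$, take $t=e^{-4n}$. By convexity and Lemma 1.1(a),
$$f(x)\le(1-t)f(X)+tf\big(X+(x-X)/t\big)\le6n+2e^{7n}|x-X|_*^2 .$$
Since $\tau_N\le e^{-4n}$, this majorant has $\omega$-mean at most $7n$.

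So Theorem 3.1 with $M=J^C$, together with Lemma 1.2, implements every step at cost $(1+\sigma^2)J^C$. The errors add up to less than $1/n$. ∎

## E Proofs for Section 4

### E.1 Proof of Lemma 4.1

Suppose that $\mathcal T$ is an $\alpha$-separated set of $\lceil e^{K/2}\rceil$ walls. Consider the gauge $h(x)=\max_{a\in\mathcal T}\langle a,x\rangle_+$. By Cauchy–Schwarz,
$$\mathbf Eh(X)\le2n+\sum_{a\in\mathcal T}\mathbf E\big[\langle a,X\rangle\mathbf 1_{\langle a,X\rangle>2n}\big]\le2n+|\mathcal T|e^{-K/2}\le2n+2 .$$
By (K3), $\mathbf Eh(Z)\le n^C$. Sudakov's inequality gives $\mathbf Eh(Z)\ge\alpha\sqrt K/C$. These constants do not depend on $C_1$, so the two bounds are contradictory once $C_1$ is large. ∎

### E.2 Proof of Lemma 4.2

Define three convex sets:
$$\mathcal A=\{z\in S:\ \nu(|PX-z|\le e^{-2n})\ge e^{-2K}\},$$
$$\Lambda=\{x:f(x)\le K,\ |x-x_0|_*\le K\},\qquad\mathcal C=P\big((1-\rho)\Lambda+\rho x_0\big).$$
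The set $\mathcal A$ is convex by Prékopa's theorem. Note that $E\subset\Lambda$.

The ball of radius $2n^2K$ about $Px_0$ in $S$ can be covered by $e^{3n^5}$ cells of diameter $e^{-2n}$. A cell that contains a point outside $\mathcal A$ has probability less than $e^{-2K}$. With Lemma 1.1(a), this gives
$$\nu(PX\notin\mathcal A)\le e^{-2K}+e^{3n^5-2K}\le e^{-K}. \tag{10}$$

**Case 1: $\mathcal C-\mathcal A$ contains the centered ball of radius $\rho$ in $S$.** Let $|v|_*\le\rho$. There are $x'\in\Lambda$ and $z\in\mathcal A$ with
$$z+Pv=P\big((1-\rho)x'+\rho x_0\big).$$
The event $\{|PX-z|\le e^{-2n},\ |X-x_0|_*\le3n^2K\}$ has $\nu$-probability at least $e^{-2K}/2$.

On this event, put $w=X+v-(1-\rho)x'-\rho x_0$. Then $|Pw|\le e^{-2n}$ and $|w|_*\le4n^2K$, so $|w|_A\le K^2$. Since $X+v=(1-\rho)x'+\rho(x_0+w/\rho)$, convexity gives
$$f(X+v)\le K+n+K^4/\rho.$$
Hence $\Phi(v)\le2K^4/\rho$ whenever $|v|_*\le\rho$. This is alternative (i).

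**Case 2: some $v\in S$ with $|v|\le\rho$ lies outside $\mathcal C-\mathcal A$.** By separation, there is a unit vector $a\in S$ with $\langle a,c-z\rangle\ge-\rho$ for all $c\in\mathcal C$ and $z\in\mathcal A$. Let $b=\sup_{z\in\mathcal A}\langle a,z\rangle$. Each point of $P\Lambda$ lies within $\rho K$ of $\mathcal C$. With (10), this gives
$$\langle a,x\rangle\ge b-2\rho K\ \text{ on }\Lambda,\qquad\nu(\langle a,X\rangle>b)\le e^{-K}. \tag{11}$$
Since $\nu(\Lambda)\ge e^{-n}$, (K1) implies $b-2\rho K\le n+1$. Thus $b\le2n$, and $a$ is a wall.

Now let $(X,U)$ have law proportional to $e^{-f(x+\rho Gu)}\,\nu(dx)\,N(0,I_k)(du)$, so that $X\sim\pi_\rho$. By (5), the normalizing constant is at least $e^{-3n^7}$. Therefore each of the events
$$\langle a,X\rangle>b,\qquad f(X+\rho GU)>K,\qquad|X-x_0|_*>K/2,\qquad|U|>K/4$$
has probability at most $e^{-n}$.

Outside these events, $X+\rho GU\in\Lambda$. Since $a\in S$, we also have $|\langle a,\rho GU\rangle|\le\rho K$. By (11), $\langle a,X\rangle\in[b-3\alpha,b]$ with probability at least $1/2$. The density bound in (K1) shows that its standard deviation is at most $6\alpha$. This is alternative (ii). ∎

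### E.3 Proof of Theorem 4.3

Consider a round that starts from an $n$-regular pair. Assume that $G$ is good and that the samples are exact. Let $s(a)$ be the standard deviation of $\langle a,X\rangle$ under $\pi_\rho$. This is a seminorm in $a$. By (5) and (K1), $s(a)\le Cn^7|a|$.

**If the procedure stops, the pair is flat.** Suppose that the pair is not $n^{C_2}$-flat. By Lemma 4.2 and the maximality of $\mathcal N$, some fixed $a\in\mathcal N$ has $s(a)\le Cn^7\alpha$.

By (K1), except with probability $2Ke^{1-2n}\le e^{-n}$, the sample range along $a$ is at most $4n\,s(a)\le n^{-8}$. So the procedure makes a cut.

**A cut is safe.** Fix $a\in\mathcal N$. By (K1), the sample range along $a$ is below $s(a)/10$ with probability at most $5^{1-2K}$. By Chebyshev's inequality, all samples are farther than $3s(a)$ from the mean with probability at most $9^{-2K}$. By Lemma 4.1, except with probability $e^{-n}$, neither event occurs for any $a\in\mathcal N$.

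For the selected direction, we then have $s(a)\le10n^{-8}$, and the mean lies within $31n^{-8}$ of $\langle a,X_1\rangle$. Let $V$ be the slab. By (K1), $\pi_\rho(V^c)\le e^{-n^8/100}$. By (5),
$$\nu(B\setminus V)\le e^{2n^7}\pi_\rho(V^c)\le e^{-5n},\qquad\pi(V^c)\le2e^{-2n}+e^{3n}e^{-5n}=3e^{-2n}.$$
So the cut changes the posterior by at most $3e^{-2n}$ in total variation.

**A cut makes progress.** The slab has width $1/3$, so $\nu(V)\le1/3$ by (K1). Since $E\subset B$,
$$\nu(E\mid V)\ge3\big(\nu(E)-e^{-5n}\big)\ge e\,\nu(E).$$
The new prior is log-concave, and the new pair is $n$-regular with the same $x_0$ and $A$. The mass of $E$ starts at $e^{-n}$ or more and cannot exceed 1. Hence there are at most $n$ cuts, and they change the posterior by at most $3ne^{-2n}\le e^{-n}$ in total.

**Cost.** The procedure needs at most $2K(n+1)$ samples, each from a measure $\pi_\rho$. Inequality (3) with $x'=x_0$ gives a quadratic majorant of $F_\rho$ with $\nu$-mean at most $n^C$. Theorem 3.1 and Lemma 1.2 therefore supply all the samples, with total error at most $1/(2n)$, from $(1+\sigma^2)n^C$ calls. The remaining failure probabilities add up to at most $Cne^{-n}\le1/(2n)$. ∎
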